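# Divisive Normalization of Gaussian Inputs: An Exact Quenching Law for the Noise-Weighted Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected normal distribution and its generalizations describe the response $y=x/\sqrt{x^TBx+c}$ of a divisively normalized neural population to a Gaussian input $x$. We determine how the variability of such responses depends on stimulus contrast $s$, when the input has mean $s\mu$ and a fixed positive definite covariance $\Sigma$. If $\Psi$ is the covariance of $y$, the noise-weighted variance $\operatorname{tr}(B\Sigma B\Psi)$ is a completely monotone function of $s^2$. In particular, it decreases with contrast in every dimension and at every noise level. The law extends to circuits with overlapping, reciprocally weighted normalization pools, and to covariances across populations and across time. Up to a constant, noise-weighted variance is the only linear measure of the covariance that all these circuits quench. When $c>0$ and the square root is replaced by an arbitrary power, quenching holds for all Gaussian noise if and only if the contrast response is nondecreasing and concave. Finally, for $c>0$ we show that the total variance $\operatorname{tr}(B\Psi)$ can increase with contrast. It decreases whenever the largest eigenvalue of $B\Sigma$ is at most $\operatorname{tr}(B\Sigma)/6$ or at most $c/11$.

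## 1 Introduction

The direction $x/\|x\|$ of a Gaussian vector follows the projected normal distribution, a standard model for data on the sphere (Paine et al. 2018). Herrera-Esposito and Burge (2025) studied the larger family $\mathcal{PN}_{Bc}(\mu,\Sigma,B,c)$ of distributions of

$$y=\frac{x}{\sqrt{x^TBx+c}},\qquad x\sim\mathcal N(\mu,\Sigma),\tag{1}$$

with $B$ positive definite and $c\ge0$. Equation (1) is a form of divisive normalization, a widely used model of sensory neurons (Carandini and Heeger 2012). Their aim was to understand what normalization does to noise in the inputs. To this end they derived Taylor approximations to the mean $\gamma$ and covariance $\Psi$ of $y$.

A central empirical fact about cortical noise is that stimuli reduce it, which is known as variability quenching (Churchland et al. 2010). Mean responses also grow less than proportionally with stimulus strength, which is known as sub-additivity. Goris et al. (2024) reviewed the evidence that the two phenomena have a common origin. Normalization is the standard account of sub-additivity, so it is natural to ask whether normalization also implies quenching.

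However, existing accounts rest on approximations or on symmetry. Ratio-of-Gaussians models treat single neurons or pairs through Taylor expansions (Coen-Cagli and Solomon 2019; Weiss et al. 2023). Network accounts use mean-field limits, linearization and simulation (Rajan et al. 2010; Hennequin et al. 2018). For isotropic noise, with $B=I$ and $c=0$, exact moments are available (Herrera-Esposito and Burge 2025; Mardia and Miranda de Sá 2026). In that setting, Figueras et al. (2024) proved that the intrinsic variance on the two-dimensional sphere decreases with the signal-to-noise ratio, which is the closest earlier theorem that we know. The general question is delicate because a noisy denominator multiplies the stimulus drive, and so creates variability that grows with the stimulus.

Here, we prove an exact quenching law for Gaussian inputs whose mean is proportional to contrast and whose covariance is fixed. The inner product of a circuit's output covariance with its input covariance is completely monotone in squared contrast (Theorem 1). No approximation is involved. The result covers model (1) and circuits with any number of reciprocally weighted pools. We then prove two converses. No other weighting of the covariance is quenched by all such circuits (Theorem 2). Among power-law denominators, quenching for all Gaussian noise is equivalent to a nondecreasing, concave contrast response (Theorem 3). Last, for model (1) with $c>0$, we give dimension-free conditions under which total variance is quenched (Theorem 4), and an example in which it is not.

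## 2 Normalization circuits and measures of variability

#### Notation

The input is $x\sim\mathcal N(s\mu,\Sigma)$ in $\mathbb R^n$. The vector $\mu$ is the stimulus pattern, $s\ge0$ is the contrast, and $\Sigma$ does not depend on $s$. The matrix $\Sigma$ is positive definite unless stated otherwise. We write $\nabla F$ for a Jacobian matrix and $Z$ for a standard normal scalar.

### 2.1 Normalization circuits

A *gain function* is a function of the form

$$g(q)=a+\int_{[0,\infty)}\frac{\nu(dc)}{\sqrt{q+c}},\qquad q>0,\tag{2}$$

where $a\ge0$, $\nu$ is a nonnegative measure, and $g(1)<\infty$. Examples are $(q+c)^{-\beta}$ for $0\le\beta\le\frac12$, and $1/(\sigma+\sqrt q)$ for $\sigma>0$. The cases $\beta=0$ and $\beta=\frac12$ are immediate, and the others follow from

$$(q+c)^{-\beta}\propto\int_0^\infty\frac{u^{-\beta-1/2}\,du}{\sqrt{q+c+u}},\qquad
\frac1{\sigma+\sqrt q}=\frac\sigma2\int_0^\infty\frac{(\sigma^2+u)^{-3/2}\,du}{\sqrt{q+u}}.$$

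A *normalization circuit* is a finite sum

$$F(x)=\sum_k g_k(x^TB_kx)\,B_kx,\tag{3}$$

where each $g_k$ is a gain function and each $B_k$ is symmetric positive semidefinite. Each term is called a pool, and is set to zero where $B_kx=0$. The basic example is the *elementary pool*

$$F_{B,c}(x)=\frac{Bx}{\sqrt{x^TBx+c}},$$

whose output is $By$, with $y$ as in (1).

Equation (3) allows each neuron to have its own gain. For instance, elementary pools with $B_k=\operatorname{diag}(w_{k1},\dots,w_{kn})$ give

$$F_i(x)=x_i\sum_k\frac{w_{ki}}{\sqrt{c_k+\sum_jw_{kj}x_j^2}}.$$

The pools can overlap in any way. They are *reciprocally weighted*, in the sense that a neuron receives the gain of a pool with the same weight with which it contributes to that pool.

### 2.2 Measures of variability

The *noise-weighted variance* of a circuit is

$$W(s)=\operatorname{tr}\big(\Sigma\operatorname{cov}F(x)\big).\tag{4}$$

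It adds the response variances along the principal axes of the input noise, weighting each by the input variance on that axis. For white input noise it is proportional to the summed variance of all outputs. For model (1), it is $W=\operatorname{tr}(B\Sigma B\Psi)$.

More generally, let $x$ and $x'$ be inputs to circuits $F$ and $G$, with cross-covariance $C=\operatorname{cov}(x,x')$. The *aligned covariance* is

$$K(s)=\operatorname{tr}\big(C^T\operatorname{cov}(F(x),G(x'))\big).\tag{5}$$

It measures how much of the input covariance pattern is present in the outputs. Taking $x'=x$ and $G=F$ gives $K=W$.

We say that a function of $s\ge0$ is *completely monotone in $s^2$* if it equals

$$\int_{[0,\infty)}e^{-us^2}\,\eta(du)\tag{6}$$

for a finite nonnegative measure $\eta$. Such a function is nonnegative, and is either constant or strictly decreasing.

## 3 The quenching law

**Theorem 1.** *Let $x\in\mathbb R^n$ and $x'\in\mathbb R^{n'}$ be jointly Gaussian with means $s\mu$ and $s\mu'$. Suppose that their joint covariance does not depend on $s$, and that both marginal covariances are positive definite. Then, for any normalization circuits $F$ and $G$:*

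1. *The aligned covariance $K(s)$ is completely monotone in $s^2$. In particular, so is $W(s)$.*
2. *The mean response $\mu^T\mathbb E[F(x)]$ vanishes at $s=0$, and is nondecreasing and concave for $s\ge0$.*

The first statement is quenching and the second is sub-additivity. Both come from one formula for the Jacobian of a pool.

### 3.1 The Jacobian of a pool as a Gaussian average

The following is a smooth version of the classical representation of the Euclidean norm as an average of absolute values of Gaussian projections.

**Lemma 1.** *If $c>0$ and $\xi\sim\mathcal N(0,B)$, then*

$$\nabla F_{B,c}(x)=\frac1{\sqrt c}\,\mathbb E_\xi\Big[\xi\xi^T e^{-(\xi^Tx)^2/2c}\Big].\tag{7}$$

*Proof.* First let $B=I$ and $R^2=c+\|x\|^2$. Multiply the standard normal density of $\xi$ by $e^{-(\xi^Tx)^2/2c}$. The result is $\sqrt c/R$ times a centered Gaussian density with covariance $(I+xx^T/c)^{-1}=I-xx^T/R^2$. The right side of (7) is therefore $(I-xx^T/R^2)/R$, which is the Jacobian of $x/R$. The general case follows from $F_{B,c}(x)=B^{1/2}F_{I,c}(B^{1/2}x)$. ∎

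### 3.2 Proof of Theorem 1

*Elementary pools.* Let $F=F_{B,c}$ and $G=F_{B',c'}$ with $c,c'>0$. For $0\le\rho\le1$, let $\mathbb E_\rho$ refer to the Gaussian pair with the given marginals and cross-covariance $\rho C$. The Gaussian interpolation formula (Appendix A) gives

$$K(s)=\int_0^1\mathbb E_\rho\operatorname{tr}\big(C^T\,\nabla F(x)\,C\,\nabla G(x')^T\big)\,d\rho .$$

Insert (7) for both Jacobians, using independent vectors $\xi\sim\mathcal N(0,B)$ and $\xi'\sim\mathcal N(0,B')$. Weighting by $C$ turns the trace into a square:

$$\operatorname{tr}(C^T\xi\xi^TC\xi'\xi'^T)=(\xi^TC\xi')^2 .$$

Hence

$$K(s)=\frac1{\sqrt{cc'}}\int_0^1\mathbb E_{\xi,\xi'}\Big[(\xi^TC\xi')^2\;\mathbb E_\rho\,e^{-\|z\|^2/2}\Big]d\rho,
\qquad z=\Big(\frac{\xi^Tx}{\sqrt c},\frac{\xi'^Tx'}{\sqrt{c'}}\Big).\tag{8}$$

For fixed $\rho,\xi,\xi'$, the vector $z$ is Gaussian with mean $sa$ and covariance $S$, where $a$ and $S$ do not depend on $s$. Completing the square gives

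$$\mathbb E_\rho\,e^{-\|z\|^2/2}=\det(I+S)^{-1/2}\exp\Big(-\frac{s^2}2\,a^T(I+S)^{-1}a\Big).\tag{9}$$

Thus (8) is a nonnegative mixture of functions $e^{-us^2}$ with $u\ge0$. Its total mass is $K(0)<\infty$, which proves the first statement.

For the second statement, $F$ is odd, so its mean vanishes at $s=0$. By (7),

$$\frac{d}{ds}\,\mu^T\mathbb E[F(x)]=\frac1{\sqrt c}\,\mathbb E_\xi\Big[(\xi^T\mu)^2\;\mathbb E\,e^{-(\xi^Tx)^2/2c}\Big].$$

This is nonnegative and nonincreasing, by the scalar version of (9).

*General circuits.* The function $r/\sqrt{r^2+c}$ is nondecreasing, and is at most $r/\sqrt{1+c}$ for $r\ge1$. Therefore

$$\|F_{B,c}(x)\|\le\frac{\|B\|^{1/2}\max(1,\|B^{1/2}x\|)}{\sqrt{1+c}}.\tag{10}$$

We have $F_{B,c}\to F_{B,0}$ as $c\to0$, and $\sqrt c\,F_{B,c}(x)\to Bx$ as $c\to\infty$. By (10) and dominated convergence, means and covariances converge in both limits.

By (2), every circuit is a nonnegative mixture of elementary pools and maps $x\mapsto Bx$. The mean is linear in $F$, and $K$ is bilinear in $(F,G)$. The bound (10) and the condition $g_k(1)<\infty$ justify exchanging these mixtures with expectations.

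Monotonicity and concavity are preserved by pointwise limits and nonnegative mixtures. So is the form (6), provided that the resulting function is continuous (Appendix A). Finally, $K$ is continuous in $s$ for all circuits, because they have at most linear growth and are continuous outside a Lebesgue null set. ∎

### 3.3 Consequences

**Projected normal distributions.** Let $y\sim\mathcal{PN}_{Bc}(s\mu,\Sigma,B,c)$ with $\mu\ne0$ and $c\ge0$. Then $\operatorname{tr}(B\Sigma B\Psi)$ decreases strictly to zero. Indeed, it is positive at $s=0$, and it tends to zero because $y$ is bounded and converges to $\mu/\sqrt{\mu^TB\mu}$.

**Responses summed over time.** Let $x_1,\dots,x_N$ be jointly Gaussian with arbitrary means $s\mu_t$. Suppose that $\operatorname{cov}(x_t,x_{t'})=k_{tt'}\Sigma$, with $k_{tt'}\ge0$ and $k_{tt}>0$. Then the noise-weighted variance of $\sum_tF(x_t)$ is completely monotone in $s^2$. Each pair of times contributes $1/k_{tt'}$ times an aligned covariance, or zero if $k_{tt'}=0$.

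**A test that needs no fitted circuit parameters.** Applying the Cauchy–Schwarz inequality to (6) gives

$$W(s_2)^2\le W(s_1)\,W(s_3)\qquad\text{whenever } s_2^2=\tfrac12(s_1^2+s_3^2).$$

## 4 Necessity of the conditions

### 4.1 The weighting by the input covariance

Every linear measure of a covariance matrix has the form $\operatorname{tr}(Q\,\cdot)$ with $Q$ symmetric. Only the measure (4) works for all circuits, even if we ask only that variability stay at or below its spontaneous level.

**Theorem 2.** *Fix a positive definite $\Sigma$, a pattern $\mu\ne0$ and a symmetric matrix $Q$. The following are equivalent.*

1. *$Q=\kappa\Sigma$ for some $\kappa\ge0$.*
2. *For every normalization circuit, $\operatorname{tr}(Q\operatorname{cov}F(x))$ is nonincreasing in $s$.*
3. *For every positive combination of two elementary pools with positive definite $B_k$ and $c_k>0$, this quantity never exceeds its value at $s=0$.*

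*Proof.* Theorem 1 shows that the first statement implies the second, which implies the third.

Assume the third. Let $f(z)=z/\sqrt{z^2+1}$, take $\varepsilon>0$, and take vectors $a,b$ with $b^T\mu\ne0$. The map

$$F(x)=a\,(a^Tx)+\varepsilon\,b\,f(b^Tx)$$

is the limit of $\sqrt c\,F_{aa^T+\delta I,\,c}+\varepsilon F_{bb^T+\delta I,\,1}$ as $\delta\to0$ and $c\to\infty$. By (10), it inherits the assumed inequality. Gaussian integration by parts gives

$$\begin{aligned}\operatorname{tr}(Q\operatorname{cov}F)={}&(a^TQa)(a^T\Sigma a)+2\varepsilon\,(a^TQb)(a^T\Sigma b)\,\mathbb E f'(b^Tx)\\&+\varepsilon^2(b^TQb)\operatorname{var}f(b^Tx).\end{aligned}$$

The first term is constant in $s$, and the other two vanish as $s\to\infty$. Their sum at $s=0$ is therefore nonnegative. Dividing by $\varepsilon$, letting $\varepsilon\to0$ and using $f'>0$, we obtain

$$(a^TQb)(a^T\Sigma b)\ge0.$$

By continuity this holds for all $a$ and $b$. For fixed $b\neq0$, two linear forms in $a$ then have a nonnegative product, so $Qb$ is a nonnegative multiple of $\Sigma b$. Every nonzero vector is thus an eigenvector of $\Sigma^{-1}Q$ with nonnegative eigenvalue. Hence $Q=\kappa\Sigma$ with $\kappa\ge0$. ∎

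### 4.2 The exponent of the denominator

**Theorem 3.** *Fix a positive definite $B$, a constant $c>0$ and a real exponent $\beta$. Let $F(x)=Bx/(x^TBx+c)^\beta$. The following are equivalent.*

1. *$W(s)$ is nonincreasing for every $\mu$ and every positive definite $\Sigma$.*
2. *The contrast response $\varphi(r)=r/(r^2+c)^\beta$ is nondecreasing and concave on $[0,\infty)$.*
3. *$0\le\beta\le\frac12$.*

*Proof.* We have

$$\varphi'(r)=(1-2\beta)(r^2+c)^{-\beta}+2\beta c\,(r^2+c)^{-\beta-1}.$$

For $0\le\beta\le\frac12$ this is positive and nonincreasing. For $\beta<0$ it tends to infinity. For $\beta>\frac12$ it vanishes at $r^2=c/(2\beta-1)$ and is negative beyond that point. So the last two statements are equivalent, and they imply the first by Theorem 1.

Assume the first statement. The change of variables $x\mapsto B^{1/2}x$, $F\mapsto B^{-1/2}F$ preserves $W$, so we may take $B=I$. By continuity in $\Sigma$, we may also take $\Sigma=\varepsilon^2\mu\mu^T$ with $\|\mu\|=1$. Then

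$$\varepsilon^{-4}W(s)=\varepsilon^{-2}\operatorname{var}\varphi(s+\varepsilon Z)\longrightarrow\varphi'(s)^2\qquad(\varepsilon\to0).$$

Thus $\varphi'^2$ is nonincreasing, which excludes $\beta<0$ and $\beta>\frac12$. ∎

### 4.3 Reciprocal weights

A neuron that is divided by a pool to which it does not contribute can become arbitrarily variable. Let $y=x/\sqrt{x_1^2+1}$ in two dimensions, with $\Sigma=I$ and $\mu=(0,1)^T$. Then

$$\operatorname{var}(y_2)=\mathbb E\big[(1+Z^2)^{-1}\big]+s^2\operatorname{var}\big[(1+Z^2)^{-1/2}\big].$$

This model is the limit of (1) with $B=\operatorname{diag}(1,\varepsilon)$ as $\varepsilon\to0$. Consequently, over all choices of $B$, the unweighted trace $\operatorname{tr}\Psi$ can rise by an arbitrarily large factor.

## 5 Total variance of $\mathcal{PN}_{Bc}(s\mu,\Sigma,B,c)$

For model (1), define the *total variance* in the metric of the pool as

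$$V(s)=\operatorname{tr}(B\Psi).$$

When $B=I$, this is the summed variance of all neurons. It can be computed without knowing $\Sigma$.

### 5.1 Conditions for quenching

**Theorem 4.** *Let $y\sim\mathcal{PN}_{Bc}(s\mu,\Sigma,B,c)$, with $B$ and $\Sigma$ positive definite, $c>0$ and $\mu\ne0$. Let $\lambda_1$ be the largest eigenvalue of $B\Sigma$. If*

$$\operatorname{tr}(B\Sigma)\ge6\lambda_1\qquad\text{or}\qquad c\ge11\lambda_1,$$

*then $V(s)$ is strictly decreasing on $[0,\infty)$.*

The first condition says that no mode carries more than one sixth of the noise in the pool. It places no limit on the size of the noise. The second limits the size of the noise, but not its correlation structure. The proof is in Appendix B.

### 5.2 An example in which total variance increases

Theorem 4 is false without some such condition. Take $n=2$, $B=I$, $c=1$, $\mu=(0,1)^T$ and $\Sigma=\operatorname{diag}(400,\delta)$. For $\delta=0$,

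$$V(s)=1-\mathbb E\big[(1+s^2+x_1^2)^{-1}\big]-s^2\Big(\mathbb E\big[(1+s^2+x_1^2)^{-1/2}\big]\Big)^2.$$

The derivative with respect to $s^2$ at zero is $M_4-M_1^2$, where $M_k=\mathbb E(1+x_1^2)^{-k/2}$. The density of $x_1$ is $\kappa e^{-u^2/800}$ with $\kappa=1/(20\sqrt{2\pi})$. Therefore

$$M_4\ge\kappa\int_{-\infty}^\infty\frac{1-u^2/800}{(1+u^2)^2}\,du=\frac{\kappa\pi}2\Big(1-\frac1{800}\Big)>0.031.$$

Splitting the integral for $M_1$ at $|u|=20$ gives

$$M_1\le2\kappa\Big(\operatorname{arsinh}20+\int_1^\infty e^{-z^2/2}dz\Big)<2\kappa\,(3.69+0.40)<0.164.$$

Hence $M_1^2<0.027<M_4$, and $V(s)>V(0)$ for some $s>0$. By continuity, this remains true for small $\delta>0$.

In this example the mean response is sub-additive, and the noise-weighted variance falls strictly. The total variance nevertheless rises, because the dominant noise mode modulates the gain of the driven neuron.

## 6 Discussion

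For reciprocally weighted normalization circuits with additive Gaussian noise, sub-additivity and quenching have a common mathematical origin. The Jacobian of a pool is an average of positive semidefinite matrices, each multiplied by a Gaussian function of one projection of the input. One such Jacobian determines the slope of the mean response, and a product of two determines the aligned covariance. This gives a rigorous version, within this class of models, of the connection proposed by Goris et al. (2024).

The results also show that the choice of summary statistic matters. The variance of a single neuron can rise with contrast, and so can the total variance of the population. Neither observation alone is evidence against normalization. A rise in noise-weighted variance, or a violation of the inequality in Section 3.3, rules out every circuit of the form (3) under our input assumptions.

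Several limits remain. The input mean must be proportional to contrast, and the noise must be Gaussian and independent of contrast. Rectification, spiking noise and recurrent dynamics are not included. We have not proved quenching for every nondecreasing, concave contrast response. The equivalence in Theorem 3 is for power-law denominators, and Theorem 1 requires gains of the form (2). The constants 6 and 11 in Theorem 4 are sufficient but not optimal.

## Appendix A Standard results

**Gaussian interpolation** (Plackett 1954; Price 1958). Let $(x,x')$ be jointly Gaussian with cross-covariance $C$, and let $F$ and $G$ be smooth with bounded derivatives. Then

$$\operatorname{cov}(F(x),G(x'))=\int_0^1\mathbb E_\rho\big[\nabla F(x)\,C\,\nabla G(x')^T\big]\,d\rho,$$

where $\mathbb E_\rho$ uses the same marginals and cross-covariance $\rho C$.

**Bernstein's theorem** (Widder 1941, Chapter IV). A continuous function $h$ on $[0,\infty)$ is the Laplace transform of a finite nonnegative measure on $[0,\infty)$ if and only if

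$$\sum_{j=0}^k(-1)^j\binom kj\,h(v+j\delta)\ge0$$

for all integers $k\ge0$, all $v\ge0$ and all $\delta>0$. These inequalities are preserved by pointwise limits and by nonnegative mixtures.

## Appendix B Proof of Theorem 4

Replacing $x$ by $B^{1/2}x$ and rotating, we may assume that $B=I$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We absorb $s$ into $\mu$, and reflect coordinates so that every $\mu_i\ge0$. The case $n=1$ follows from Section 3.3, so let $n\ge2$.

Put $R=\sqrt{c+\|x\|^2}$ and $\gamma=\mathbb E[x/R]$. Then $V=1-c\,\mathbb E R^{-2}-\|\gamma\|^2$. Differentiating gives $\mu^T\nabla_\mu V=-2D$, where

$$D=\gamma^T\,\mathbb E\Big[\frac{R^2I-xx^T}{R^3}\Big]\mu-c\,\mathbb E\Big[\frac{\mu^Tx}{R^4}\Big].\tag{B1}$$

It suffices to prove that $D\ge0$ for all $\mu$. Then $V(s)$ is nonincreasing, real analytic, positive at $s=0$ and vanishing at infinity, so it is strictly decreasing.

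### B.1 Integral formulas

We use the Laplace transform method for moments of ratios of quadratic forms (see, e.g., Magnus 1986). Suppose that the coordinates of $x$ are independent $\mathcal N(m_j,\ell_j)$, with $\ell_j\ge0$. For $t>0$ put $r_j=1/(1+t\ell_j)$ and

$$L(t)=\mathbb E\,e^{-tR^2/2}=e^{-ct/2}\prod_jr_j^{1/2}e^{-tm_j^2r_j/2},\qquad
\langle f\rangle=\frac1{\sqrt{2\pi}}\int_0^\infty f(t)L(t)\,dt.$$

After reweighting by $e^{-tR^2/2}/L(t)$, the coordinates are independent $\mathcal N(m_jr_j,\ell_jr_j)$. For $k=1$ and $k=3$ we have $R^{-k}=(2\pi)^{-1/2}\int_0^\infty t^{k/2-1}e^{-tR^2/2}dt$. Hence

$$\mathbb E[x_i/R]=m_i\langle t^{-1/2}r_i\rangle,\qquad\mathbb E R^{-3}=\langle t^{1/2}\rangle.\tag{B2}$$

Let $p=(\sum_jm_j^2r_j^2)^{1/2}$, so that $-2L'/L=c+\sum_j\ell_jr_j+p^2$. Let $\alpha>0$, and let $w$ be either $1$ or $r_i$. Integrating by parts and using $w'\le0$ gives

$$\Big\langle t^\alpha w\,\Big(c+\sum_j\ell_jr_j+p^2\Big)\Big\rangle\le2\alpha\,\langle t^{\alpha-1}w\rangle.\tag{B3}$$

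Except in Section B.4, we take $m_j=\mu_j$ and $\ell_j=\lambda_j$.

### B.2 Reduction to one inequality per coordinate

Write $k_i=\langle t^{-1/2}r_i\rangle$ and $b=\langle t^{1/2}\rangle$, so that $\gamma_i=\mu_ik_i$ and $b=\mathbb ER^{-3}$. Lagrange's identity gives

$$\gamma^T(R^2I-xx^T)\mu=c\,\gamma^T\mu+\sum_{i<j}(\gamma_ix_j-\gamma_jx_i)(\mu_ix_j-\mu_jx_i).$$

Take expectations under the reweighted law and integrate against $t^{1/2}L(t)/\sqrt{2\pi}$. The first term of (B1) becomes

$$b\sum_i\mu_i\gamma_i\,(c+S_i)+\sum_{i<j}\mu_i^2\mu_j^2P_{ij},$$

where

$$S_i=\frac1b\sum_{j\ne i}\lambda_j\langle t^{1/2}r_j\rangle,\qquad
P_{ij}=\big\langle t^{1/2}(r_j-r_i)(k_ir_j-k_jr_i)\big\rangle.$$

We claim that $P_{ij}\ge0$. Put $q=r_ir_j$. Direct calculation gives

$$r_j(t)-r_i(t)=(\lambda_i-\lambda_j)\,t\,q(t),$$

$$r_i(u)r_j(t)-r_j(u)r_i(t)=(\lambda_i-\lambda_j)(t-u)\,q(t)q(u).$$

Write $k_i$ and $k_j$ as integrals over $u$, and symmetrize in $t$ and $u$. With $\omega=t^{-1/2}qL$ and $h=t^2q$, this yields

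$$P_{ij}=\frac{(\lambda_i-\lambda_j)^2}{4\pi}\int_0^\infty\!\!\int_0^\infty\omega(t)\,\omega(u)\,\big(h(t)-h(u)\big)(t-u)\,dt\,du.$$

The function $h=(tr_i)(tr_j)$ is increasing, which proves the claim.

It is therefore enough to prove, for each $i$ with $\mu_i>0$, that

$$c\,\mathbb E[x_iR^{-4}]\le\gamma_i\,b\,(c+S_i).\tag{B4}$$

Fix such an $i$. Let $z=(x_j)_{j\ne i}$, with mean $\mu_{-i}$ and covariance $\Sigma_{-i}$, and let $\lambda=\max_{j\ne i}\lambda_j$.

### B.3 Noise in coordinate $i$

Condition on $z$, and put $d=c+\|z\|^2$ and $f(x_i)=x_i/\sqrt{x_i^2+d}$. Then $f'=dR^{-3}$. Theorem 1 in dimension one gives

$$2\operatorname{cov}(f,f'\mid z)=\frac{\partial}{\partial\mu_i}\operatorname{var}(f\mid z)\le0.$$

Consequently,

$$\mathbb E[x_iR^{-4}]\le\mathbb E[U(z)T(z)],\qquad U(z)=\mathbb E[x_i/R\mid z],\quad T(z)=\mathbb E[R^{-3}\mid z].\tag{B5}$$

### B.4 Noise in the other coordinates

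Let $\tau=\max(\operatorname{tr}\Sigma-5\lambda_1,\,0)$. We show that

$$\mathbb E[UT]\le\gamma_i\,b\,e^{A},\qquad A=\int_0^1\frac{3\lambda\,d\theta}{4(c+\theta\tau)}.\tag{B6}$$

For $0\le\theta\le1$, let $U_\theta$ and $T_\theta$ be the convolutions of $U$ and $T$ with $\mathcal N(0,\theta\Sigma_{-i})$. By (B2),

$$U_\theta(z)=\mu_i\langle t^{-1/2}r_i\rangle,\qquad T_\theta(z)=\langle t^{1/2}\rangle.$$

Here the brackets use $m_i=\mu_i$ and $\ell_i=\lambda_i$, together with $m_j=z_j$ and $\ell_j=\theta\lambda_j$ for $j\ne i$. Both functions are positive and smooth, with bounded derivatives.

For every $j$, including $j=i$, we have $\ell_j\ge\theta\lambda_j$ and $r_j=1-t\ell_jr_j$. Therefore

$$\ell_jr_j\ge\theta\lambda_j-\theta\lambda_1\,t\ell_jr_j.\tag{B7}$$

Let $0<\alpha\le\frac32$. Sum (B7) over $j$, and bound the last term using (B3) with $\alpha+1$ in place of $\alpha$. This gives

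$$\Big\langle t^\alpha w\sum_j\ell_jr_j\Big\rangle\ge\theta\,(\operatorname{tr}\Sigma-5\lambda_1)\,\langle t^\alpha w\rangle.$$

The left side is also nonnegative, so it is at least $\theta\tau\langle t^\alpha w\rangle$. Using (B3) again,

$$2\sqrt{c+\theta\tau}\;\langle t^\alpha wp\rangle\le\big\langle t^\alpha w\,(c+\theta\tau+p^2)\big\rangle\le2\alpha\,\langle t^{\alpha-1}w\rangle.$$

Since $\|\nabla_zL\|\le tpL$, the choices $(\alpha,w)=(\frac12,r_i)$ and $(\frac32,1)$ give

$$\|\nabla U_\theta\|\le\frac{U_\theta}{2\sqrt{c+\theta\tau}},\qquad
\|\nabla T_\theta\|\le\frac{3\,T_\theta}{2\sqrt{c+\theta\tau}}.$$

Now let $J(\theta)$ be the mean of $U_\theta T_\theta$ under $\mathcal N(\mu_{-i},(1-\theta)\Sigma_{-i})$. Then $J(0)=\mathbb E[UT]$ and $J(1)=\gamma_ib$. The heat equation gives

$$-J'(\theta)=\mathbb E\big[\nabla U_\theta^T\,\Sigma_{-i}\nabla T_\theta\big]\le\frac{3\lambda}{4(c+\theta\tau)}\,J(\theta).$$

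Integrating $-J'/J$ over $[0,1]$ proves (B6).

### B.5 Conclusion

By (B4), (B5) and (B6), it remains to check that $c\,e^A\le c+S_i$.

*Case $\operatorname{tr}\Sigma\ge6\lambda_1$.* Here $\tau\ge\lambda_1\ge\lambda$, so $A\le\frac34\log(1+\lambda_1/c)$ and $c\,e^A\le c+\lambda_1$. Next, use (B7) with $\theta=1$, followed by (B3) with $\alpha=\frac32$ and $w=1$. This gives

$$S_i\ge\operatorname{tr}\Sigma-\lambda_i-3\lambda_1\ge2\lambda_1,$$

which is sufficient.

*Case $c\ge11\lambda_1$.* Put $\kappa=\lambda/c\le1/11$, so that $A\le3\kappa/4$. By (B3), $\langle t^{3/2}\rangle/\langle t^{1/2}\rangle\le3/c$. Keep only a term of $S_i$ with $\lambda_j=\lambda$, and apply Jensen's inequality to the convex function $r_j(t)$. This gives $S_i\ge\lambda/(1+3\kappa)$. By convexity of $1/u$,

$$\log\Big(1+\frac{S_i}c\Big)\ge\int_{1+3\kappa}^{1+4\kappa}\frac{du}u\ge\frac{\kappa}{1+7\kappa/2}\ge\frac{3\kappa}4\ge A,$$

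where we used $\kappa\le1/11<2/21$.

Thus $D\ge0$ in both cases. ∎
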